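# Self-organizing maps: reachable configurations and measures of disorder in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which part of the ordering performed by the self-organizing feature map algorithm is irreversible. We treat a chain of $N\ge5$ neurons with distinct weights in $[0,1]$, a strictly decreasing neighborhood function and a constant step width $\epsilon\le1/2$. Exactly $2F_{N+1}$ of the $N!$ configurations, where $F_n$ is the $n$th Fibonacci number, differ from an ordered one only by disjoint exchanges of neighbors. In these no order is ever lost. From every other state, a finite sequence of patterns produces an exact scaled copy of any prescribed state with distinct weights. Consequently, a measure of disorder that is invariant under shifts and rescalings, and never increases, is constant outside the exceptional configurations. For measures depending only on the order of the weights, and $\epsilon\le1/(2N)$, it suffices that they never increase on average. For a positive neighborhood function and small $\epsilon$, each stationary state with distinct weights can also be approached at full size from every non-exceptional state.

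## 1 Introduction

The self-organizing feature map (SOFM) algorithm (Kohonen 1982) sorts the weights of a chain of neurons when it is driven by random scalar patterns. Cottrell and Fort (1987) proved this for nearest-neighbor interaction. Erwin et al. (1992a) constructed ordering sequences of patterns for decreasing neighborhood functions. More general ordering theorems are due to Flanagan (1996) and Sadeghi (1998); see the review by Cottrell et al. (1998).

These theorems describe where the process ends, but not what it has gained at an intermediate time. Erwin et al. (1992a) showed that two natural records of progress are unavailable. The average forces do not derive from an energy function. Also, the number of kinks in the chain, which cannot grow under nearest-neighbor interaction, can grow for a Gaussian neighborhood function.

The second observation raises a question that appears not to have been asked: *how much disorder can the algorithm create?* Some subtler feature, such as the number of folds or the length of a sorted segment, might still change in one direction only.

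We answer the question for their class of neighborhood functions, with $N\ge5$ and $\epsilon\le1/2$. If every neuron is within one place of its position in an ordered map, disorder can only decrease. Otherwise every one of the $N!$ configurations can still be reached. A single neuron displaced by two places is enough.

The closest earlier results known to us concern the ordered configurations. Besides the ordering theorems, which have these two configurations as targets, there are studies of their absorbing property under modified learning rules (Hoshino 2013). For nearest-neighbor interaction, Bouton and Pagès (1994) showed that the invariant law charges every open subset of an ordered configuration. For two-dimensional patterns, Fort and Pagès (1996) showed that certain organized sets can be left. None of these determines which disordered configurations can follow one another.

Section 2 fixes the notation. Section 3 states the classification, and Sect. 4 applies it to measures of disorder and to metastable states. Section 5 discusses its limits. The main theorem is proved in Appendices A–C.

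## 2 The SOFM algorithm

A *state* is a vector $w\in[0,1]^N$. It is *regular* if its weights are distinct, and the order of the weights is then its *configuration*. The two monotone configurations are called *ordered*. A *copy* of $w$ is a vector with entries $\alpha+\beta w_s$, where $\beta>0$.

A pattern $v$ selects as winner the neuron $r$ whose weight is nearest to $v$. The weights then become

$$w_s'=v+\lambda_{|s-r|}(w_s-v),\qquad \lambda_d=1-\epsilon H(d).\tag{1}$$

Throughout, $N\ge5$, $0<\epsilon\le1/2$, and the neighborhood function obeys condition (8) of Erwin et al. (1992a),

$$1\ge H(0)\ge H(1)>H(2)>\dots>H(N-1)\ge0.\tag{2}$$

Thus $1/2\le\lambda_0\le\lambda_1<\lambda_2<\dots<\lambda_{N-1}\le1$. Gaussians of every width are included.

No weight crosses that of the winner. Indeed,

$$w_s'-w_r'=\lambda_0(w_s-w_r)+(\lambda_{|s-r|}-\lambda_0)(w_s-v),\tag{3}$$

and the two terms never have opposite signs.

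A *run* is a sequence of updates with patterns in $[0,1]$, each having a unique winner. In statements about probabilities, the patterns are independent with a density $P$ that is positive on $[0,1]$. Unique winners persist under small perturbations. Hence every finite run is followed, to any given accuracy, with positive probability.

## 3 Reachable configurations

Call a state *nearly ordered* if

$$w_i<w_j\quad\text{whenever } j\ge i+2,\tag{4}$$

or if all these inequalities are reversed. We refer to the two cases as its *orientations*.

In a regular state obeying (4), only pairs $\{i,i+1\}$ can be out of order. Two such pairs cannot overlap, and any set $J$ of disjoint pairs can occur. These are the permutations that move no element by more than one place. Their number is well known to be $F_{N+1}$, with $F_1=F_2=1$ (Lehmer 1970).

**Theorem 1.** *In a state obeying (4), every relation $w_i<w_j$ with $i<j$ survives every update. Hence a nearly ordered state stays nearly ordered, keeps its orientation, and acquires no new reversed pair.*

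*Proof.* If $w_i\le v\le w_j$, the claim is clear from (1). Let $v<w_i$. The winner then has $w_r\le w_i$. If $r>(i+j)/2$, then either $r\ge i+2$ or $r=j=i+1$, and both give $w_r>w_i$. Therefore $|i-r|\le|j-r|$, and (1) gives $w_i'<w_j'$. The case $v>w_j$ is symmetric. ∎

Outside these $2F_{N+1}$ configurations there is no restriction on the shapes that can follow.

**Theorem 2.** *Let $N\ge5$, let $\epsilon\le1/2$, and let $H$ obey (2). Let $w$ be a regular state that is not nearly ordered, and let $z$ be any regular state. Then a finite run leads from $w$ to a copy $\alpha+\beta z$ with $[\alpha,\alpha+\beta]\subset[0,1]$. In particular, each of the $N!$ configurations is visited with positive probability.*

For example, take any state with $w_3<w_2<w_1<w_4<\dots<w_N$. It has one kink, yet it can develop $N-2$ kinks, and it can end in descending order. In general, the final orientation is decided exactly when the state becomes nearly ordered.

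Repeating a pattern sorts the weights on each side of the winner, so repetition alone does not produce complicated orders. The proof instead brings all weights but one to a common value, in such a way that their small differences can be prescribed freely. Further patterns then magnify these differences relative to the size of the map.

## 4 Measures of disorder and metastable states

### 4.1 Measures of disorder

Call a function $\Phi$ on the regular states *monotone* if $\Phi(w')\le\Phi(w)$ whenever a run leads from $w$ to $w'$. Call it *scale-free* if it takes equal values on copies. Examples of scale-free functions are the number of kinks, rank correlations, the linear correlation of $w_s$ with $s$, and the topographic product of Bauer and Pawelzik (1992). No continuity is assumed.

**Theorem 3.** *Under the assumptions of Sect. 2:*

*(a) A monotone scale-free function is constant, and equal to its maximum, on the regular states that are not nearly ordered.*

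*(b) A function of the configuration is monotone if and only if it has the property in (a) and, within each orientation, is nondecreasing in the set $J$ of reversed pairs.*

*(c) Let $\epsilon\le1/(2N)$. Suppose that, for one positive density $P$, the expected change of a function of the configuration in one update is at most zero at every regular state. Then the function is monotone.*

*Proof.* Part (a) follows from Theorem 2. Sufficiency in (b) follows from Theorem 1.

For necessity in (b) we remove a single pair from $J$. Let $r$ be a neuron of extreme weight outside that pair. Choose a state of the given configuration in which successive distances from $w_r$ have ratio $3$, except within the pair, where the ratio is close to $1$. The pattern $v=w_r$ corrects the pair. It changes no other relation, because $1/2\le\lambda_d\le1$.

For (c), call the exchange of two consecutive weights *admissible* if there is a third neuron $r$ such that the one nearer to $w_r$ in value is strictly farther from $r$ in the chain. By (1) and (3), every pair reversed by an update lies on one side of the winner and has this property with respect to the winner. Two orders can be joined by consecutive exchanges that reverse just the pairs on which they differ, once each. Thus an update between regular states factors into admissible exchanges. By Lemma 2 below, it suffices to consider runs through regular states.

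Given an admissible exchange, place the weights in $(0,1)$ with all gaps equal to $1/N$, except for a very small gap within the pair. An update moves each weight by less than $1/(2N)$, so no other pair can be reversed. Patterns near $w_r$ do reverse the given pair. The expected change of $\Phi$ is therefore a positive multiple of its change under the exchange. So no admissible exchange increases $\Phi$. ∎

The same factorization shows that Theorem 2 fails for $N=4$. Inspection of the three consecutive pairs shows that no admissible exchange ends in $w_2<w_4<w_1<w_3$.

### 4.2 Metastable states

The copies in Theorem 2 may be very small, but they can be enlarged along a run. Say that a run has *margin* $\eta$ if the winner is always nearer to the pattern than every other neuron by at least $\eta$.

For a regular state $u$, let $p_r$ and $c_r$ be the probability and the centroid of the tessellation cell of neuron $r$. The state is *stationary* if the average forces vanish:

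$$\sum_r H(|s-r|)\,p_r\,(c_r-u_s)=0\quad\text{for all }s.\tag{5}$$

The metastable states of Erwin et al. (1992b) are disordered solutions of (5).

**Theorem 4.** *Assume also that $H(N-1)>0$. Let $w$ be regular and not nearly ordered.*

*(a) For every infinite run $x(t)$ with positive margin and regular initial state, there are a run $w(t)$ from $w$ and a delay $T$ such that $w(T+t)-x(t)\to0$.*

*(b) Let $u$ be a regular stationary state. If $\epsilon$ is below a threshold depending only on $u$ and $P$, then some run from $w$ eventually stays within $4N\epsilon$ of $u$ in each coordinate.*

*Proof.* (a) By Theorem 2 we reach $\phi(x(0))$ at some time $T$, where $\phi(y)=\alpha+\beta y$ maps $[0,1]$ into itself. Put

$$\phi_t(y)=(1-\theta_t)\phi(y)+\theta_ty,\qquad\theta_t=\min(1,t/L).$$

If $v_t$ are the patterns of the given run, present $\phi_t(v_t)$. Let $E_t=\max_s|w_s(T+t)-\phi_t(x_s(t))|$.

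The slope of $\phi_t$ is at least $\beta$. While $2E_t<\beta\eta$, the two runs therefore have the same winner, and

$$E_{t+1}\le\lambda_{N-1}E_t+\theta_{t+1}-\theta_t.$$

This gives $E_t\le1/(L\epsilon H(N-1))$. For large $L$ the winners thus agree forever, and $E_t\to0$.

(b) Put $d_r(0)=0$. Let $r_t$ maximize $d_r(t)+p_r$, and set $d_r(t+1)=d_r(t)+p_r-\delta_{r,r_t}$. Then $\sum_rd_r=0$ and $d_r>-1$, so $\sum_r|d_r|\le2(N-1)$. By (5), the sum of

$$g_t=H(|s-r_t|)(c_{r_t}-u_s)$$

over any time interval is at most $4(N-1)$ in modulus.

Apply (1) from $x(0)=u$ with pattern $c_{r_t}$ and $r=r_t$. This gives

$$x_s(t)-u_s=\epsilon\sum_{k<t}g_k\prod_{k<l<t}\lambda_{|s-r_l|}.$$

The products are nondecreasing in $k$ and at most one. Summation by parts yields $|x_s(t)-u_s|\le4(N-1)\epsilon$. Each centroid is interior to its cell, so for small $\epsilon$ this sequence is a run with positive margin. Now apply (a). ∎

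## 5 Summary and discussion

For $N\ge5$, $\epsilon\le1/2$ and neighborhood functions obeying (2), the $N!-2F_{N+1}$ configurations that are not nearly ordered are all mutually accessible, from every one of their states. The first irreversible change of configuration is the entry into a nearly ordered one. After it, at most $\lfloor N/2\rfloor$ reversed pairs remain to be corrected.

The failure of the kink count noticed by Erwin et al. (1992a) therefore cannot be repaired by a better count. Every monotone scale-free measure is constant until the map is almost sorted. For small $\epsilon$, averaging does not help any measure that uses only the order of the weights. Functions of the weights themselves can still decrease on average; the expected ordering time is one.

Our results concern what is possible, and the probabilities involved may be very small. We give no explicit bound on the length of the runs. The classification does not cover $\epsilon>1/2$, decreasing step widths, or step neighborhood functions.

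## Appendix A: elementary moves

In the appendices weights and patterns may be any real numbers. The restriction to $[0,1]$ is restored at the end. The unit vectors are $e_s$. A neuron is *isolated* if no other neuron has the same weight.

**Definition 1.** A *step* is an update with a unique winner. The *pivot* at $r$ is the invertible linear map

$$(S_rw)_s=w_r+\lambda_{|s-r|}(w_s-w_r),$$

that is, (1) with $v=w_r$, whether or not $r$ is isolated. A *move* is a step or a pivot. A set $K\subset\mathbb R^N$ is *invariant* if it is closed, contains all copies of its elements, and is preserved by all moves.

The interior $K^\circ$ is also preserved by copying and by moves. Indeed, each move is an affine bijection that remains a move near the state to which it is applied. The set $-K$ and the mirror image of $K$ under $s\mapsto N+1-s$ are invariant. So is the closure of the copies of all states obtained by moves from a given state.

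A *long pivot* means $S_r^t$ with $t$ sufficiently large. The first lemma is immediate from the formula for $S_r$. Its part (i) is the repetition device of Erwin et al. (1992a, Lemma 2).

**Lemma 1.** *(i) Pivots at $r$ and their inverses preserve the sign of each $w_s-w_r$ and the order of two neurons equidistant from $r$. After a long pivot, $|w_a-w_r|<|w_s-w_r|$ whenever $|a-r|<|s-r|$ and $w_s\ne w_r$.*

*(ii) Suppose that, among the neurons with weight different from $w_r$, neuron $s$ is strictly nearest to $r$ in the chain. Then suitable copies of $S_r^{-t}w$ converge to $\operatorname{sign}(w_s-w_r)\,e_s$.*

**Lemma 2.** *A finite sequence of moves from $x$ can be approximated to any accuracy by steps through regular states, starting from any regular state sufficiently near $x$. If the starting state and the original patterns lie in $[0,1]$, the new patterns can be taken in $(0,1)$.*

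*Proof.* It suffices to treat one move. For a step, nearby states and patterns have the same unique winner. For a pivot at $r$, use a pattern very near the current weight of $r$. By (1), two distinct weights become equal for at most one value of $v$, and these values can be avoided. ∎

The next lemma is the usual Vandermonde argument for the controllability of a diagonal linear system (Sontag 1998).

**Lemma 3.** *Let $N$ be isolated in $x$. There are neighborhoods $U$ of $x$ and $U'$ of $S_N^{N-1}x$ such that every $x'\in U$ can be taken to a copy of every $z'\in U'$ by $N-1$ steps with uniformly bounded patterns. In particular, if $K$ is invariant and $x\in K$, then $S_N^{N-1}x\in K^\circ$.*

*Proof.* Write $y_d(w)=w_{N-d}-w_N$ and $n=N-1$. With winner $N$ and pattern $w_N-a$, the coordinate $y_d$ becomes $\lambda_dy_d+(\lambda_d-\lambda_0)a$. After offsets $a_1,\dots,a_n$ it equals

$$\lambda_d^ny_d+(\lambda_d-\lambda_0)Q(\lambda_d),\qquad Q(\lambda)=\sum_ka_k\lambda^{n-k}.$$

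Put $\beta=\lambda_1^ny_1(x')/y_1(z')$. Determine $Q$ by interpolation from $Q(\lambda_1)=0$ and

$$Q(\lambda_d)=\frac{\beta y_d(z')-\lambda_d^ny_d(x')}{\lambda_d-\lambda_0},\qquad2\le d\le n.$$

As $(x',z')\to(x,S_N^nx)$, we have $\beta\to1$ and $a_k\to0$. For small $U$ and $U'$, neuron $N$ is therefore the unique winner throughout. ∎

**Definition 2.** A *valley* is a triple $(i,m,k)$ with $i+2\le m\le k-2$ and $w_m<\min(w_i,w_k)$.

**Lemma 4.** *From a regular state that is not nearly ordered, pivots lead to a state $w$ such that $w$ or $-w$ has a valley.*

*Proof.* Join two neurons when their distance in the chain is at least two. This graph is connected, and it has both ascending and descending edges. So some neuron $r$ lies on an edge of each kind. If the other endpoints are on opposite sides of $r$ in the chain, we are done.

Otherwise $w_s-w_r$ changes sign as $s$ passes from one endpoint to the other. After mirroring and changing sign if necessary, we have

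$$w_s<w_r<w_{s+1}\quad\text{for some }s\ge r+2.\tag{6}$$

If $r>1$, a long pivot at $r$ gives (6) with $r-1$ in place of $r$. We may thus assume $r=1$.

A long pivot at $1$ gives $w_{s-1}<w_{s+1}$. A long pivot at $s$ then gives $w_{s-1}<w_{s+1}<w_1$. For $s\ge4$, the triple $(1,s-1,s+1)$ is a valley.

For $s=3$ we have obtained $w_2<w_4<w_1$. In the mirrored chain this is (6) with $r=N-3$ and $s=N-1\ge4$, so the preceding case applies. ∎

**Lemma 5.** *From any state with a valley, pivots lead to a state in which neuron $3$ is strictly lowest.*

*Proof.* A long pivot at $m$ puts $m\pm1$ below both $i$ and $k$. The middle index of a valley can therefore be moved anywhere in $[i+2,k-2]$.

From a valley $(i,k-2,k)$, long pivots at $k-2$ and then at $k-1$ give

$$w_{k-2}<w_k<w_i.\tag{7}$$

If $k<N$, a long pivot at $k$ now makes $(i,k-2,k+1)$ a valley. Using this operation and its mirror image, we arrive at (7) with $i=1$ and $k=N$.

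A long pivot at $N$ then makes neuron $1$ strictly highest. It makes the neuron of smallest index below $w_N$ strictly lowest. Hence

$$\text{some }m\in[2,N-2]\text{ is strictly lowest, and }w_3<w_1.\tag{8}$$

Suppose $m\ge4$. After a long pivot at $m$, the neurons strictly below $m+2$ are $m-1$, $m$, $m+1$ and possibly $m-2$, while neuron $1$ is above it. A long pivot at $m+2$ restores (8) with $m-1$ or $m-2$ in place of $m$. We thus reach $m=3$ or $m=2$.

If $m=2$, a long pivot at $2$ gives $w_2<w_3<w_1<w_s$ for all $s\ge4$. A long pivot at $1$ then makes neuron $3$ strictly lowest. ∎

## Appendix B: the chain of five neurons

Here $N=5$ and $K$ is invariant. We construct states of $K^\circ$ in which two, three and finally four weights coincide. The next lemma is the only place where $\epsilon\le1/2$ is more than a convenience.

**Lemma 6.** *Let $(j,p,q)$ be $(1,4,5)$ or $(2,5,4)$. Suppose that $x\in K^\circ$ has $x_1=\dots=x_j=x_p=0$ and all other weights positive. Then $K^\circ$ contains a state in which the neurons $1,\dots,j+1,q$ share a weight strictly above all the others.*

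*Proof.* Put $s=j+1$ and $\rho=\lambda_2/\lambda_1$. Note that $|s-p|=2$, $|q-p|=1$, and $p-c\ge3$ for $c\le j$.

For large $t$ we define a state $y$. Set $y_p=0$. For the neurons with $x_a>0$ set

$$y_a=x_a\,\lambda_{a-j}^{\,t}\,\lambda_{|a-p|}^{\,n}.$$

Since $y_q/y_s=(x_q/x_s)(\lambda_{q-j}/\lambda_1)^t\rho^{-n}$, the integer $n$ can be chosen so that $\rho\le y_q/y_s<\rho^2$. It tends to infinity with $t$.

Put $g=(y_q-\rho y_s)/(\rho-1)$, so that $0\le g<\rho y_s$. Define $y_c$ for $c\le j$ by

$$\lambda_{p-c}(y_c+g)=\lambda_2(y_s+g)=\lambda_1(y_q+g).\tag{9}$$

Then $y_c<y_s$. Since $\lambda_{p-c}-\lambda_2\le1/2\le\lambda_1$, we also have

$$\lambda_{p-c}\,y_c\ge\lambda_2y_s-\lambda_1g>0.$$

The vectors $S_p^{-n}y$ and $S_j^tx$ differ only at the neurons $c\le j$. There the difference is at most

$$y_s\lambda_3^{-n}=x_s\lambda_1^t(\lambda_2/\lambda_3)^n=o(\lambda_1^t).$$

The norm of $S_j^{-t}$ is $O(\lambda_1^{-t})$. Hence $S_j^{-t}S_p^{-n}y\to x$, and $y\in K^\circ$ for large $t$.

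Neuron $p$ is strictly lowest in $y$, so it is the unique winner for the pattern $-g$. By (9), this step merges $1,\dots,j+1,q$, and $p$ stays below them. When $j=1$ there remains neuron $3$. It has the same factor $\lambda_1$ as neuron $5$, and $y_3/y_5\to0$, so it also stays below. ∎

**Proposition 1.** *If $K\subset\mathbb R^5$ is invariant and contains a state with a valley, then $e_5$ is interior to $K$ or to its mirror image.*

*Proof.* By Lemma 5, $K$ contains a state with neuron $3$ strictly lowest. After mirroring we may assume $w_2\le w_4$. Long pivots at $3$ and then at $4$ give

$$w_2,w_3,w_4<w_5<w_1.$$

A long pivot at $5$ leads into $K^\circ$, by Lemma 3. It also makes neuron $2$ strictly lowest and gives $(w_1-w_2)/(w_5-w_2)>\lambda_3/\lambda_1$. There is therefore a pattern $v<w_2$ with $\lambda_1(w_1-v)=\lambda_3(w_5-v)$. This step gives $w_1=w_5>w_4$.

Passing to a copy, $K^\circ$ contains $(0,w_2,w_3,-1,\delta)$ for all small $\delta$. Put

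$$Y=\frac{\lambda_1}{\lambda_4-\lambda_1},\qquad\delta=Y(\lambda_3/\lambda_4)^t.$$

Apply $S_1^t$ and divide by $\lambda_3^t$. The result is $(0,o(1),o(1),-1,Y)$. One pivot at $5$ gives a translate of

$$\bigl(-\lambda_4Y,\ -\lambda_3Y+o(1),\ -\lambda_2Y+o(1),\ -\lambda_1(Y+1),\ 0\bigr).$$

For large $t$ this state has $w_1=w_4<w_2,w_3,w_5$.

The first case of Lemma 6 yields a state of $K^\circ$ with $w_1=w_2=w_5>w_3,w_4$. The second case, applied to $-K$, yields a state of $K^\circ$ with $w_1=\dots=w_4<w_5$. This is a copy of $e_5$. ∎

## Appendix C: proof of Theorem 2

Let $f_2=0$ and $f_s=1/\lambda_{|s-2|}$ for $s\ne2$. By Lemma 1(ii),

$$z_1>z_2\ \Longrightarrow\ \text{suitable copies of }S_2^{-1}S_1^{-t}z\text{ converge to }f.\tag{10}$$

These operations preserve the order of neurons $1$ and $3$.

**Lemma 7.** *Let $N\ge5$. If $K$ is invariant and $e_N\in K^\circ$, then $K=\mathbb R^N$.*

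*Proof.* *Step 1.* By Lemma 1(ii) with $r=N-1$, $K$ contains every state with $w_{N-2}=w_{N-1}<w_N$.

*Step 2.* For a state $x$, put $y_s=x_1-x_s$ and $g^*=y_{N-2}/(\lambda_{N-3}-\lambda_0)$. We claim that $x\in K$ if

$$y_{N-2}>0,\qquad y_{N-1}>0,\qquad|y_s|>2g^*\ \text{ for }s\notin\{1,N-2\}.\tag{11}$$

For $0\le g<g^*$, let $x^g$ have first weight $0$ and other weights $-y_s(g)$, where

$$y_s(g)=\frac{y_s-(\lambda_{s-1}-\lambda_0)g}{\lambda_{s-1}}.$$

The pattern $v=g$ has the unique winner $1$. Indeed, $y_{N-2}(g)>0$, and each remaining neuron is at distance $|y_s+\lambda_0g|/\lambda_{s-1}>g$ from $v$. This step takes $x^g$ to a translate of $x$.

As $g\to g^*$, we have $y_{N-2}(g)\to0$, while $y_{N-1}(g)>g^*$ and $y_N(g)$ stays bounded. For every large $t$ there is thus a $g$ with

$$y_{N-1}(g)/y_{N-2}(g)=(\lambda_{N-2}/\lambda_{N-3})^t.$$

In $S_1^{-t}x^g$, neurons $N-2$ and $N-1$ then share a weight below $-g^*\lambda_{N-2}^{-t}$. The weight of neuron $N$ is $O(\lambda_{N-1}^{-t})$ in modulus, so it lies above theirs. Step 1 proves the claim.

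*Step 3.* We show that $K$ contains the open set $W=\{z:z_1>z_2,\ z_1>z_3\}$. By (10), it suffices to treat states $x$ near $f$ with $x_1>x_3$.

For $N=5$ such states obey (11), because $f_1=f_3>f_2,f_4,f_5$.

For $N\ge6$ they have $x_1>x_{N-2}>x_{N-1}$, with $N-2$ isolated. Neuron $1$ is strictly farthest from $N-2$ in the chain. In $S_{N-2}^{-t}x$, the gap between $1$ and $N-2$ therefore becomes negligible compared with their distances to all other weights. So this state obeys (11) for large $t$, and $x\in K$.

*Step 4.* In $S_{N-1}^{-1}e_{N-1}$, the weight of $s\le N-2$ is $1-1/\lambda_{N-1-s}$. This state lies in $W$, so $e_{N-1}\in K^\circ$. Lemma 1(ii) with $r=N$ gives

$$K\supset\{w_{N-1}>w_N\}.$$

This open half-space contains $-e_N$. The whole argument therefore applies to $-K$, and gives $K\supset\{w_{N-1}<w_N\}$. Since $K$ is closed, $K=\mathbb R^N$. ∎

Let $b\in\mathbb R^N$ be the state $b_s=\lambda_{|s-3|}$. It has the valley $(1,3,5)$.

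**Lemma 8.** *Suppose that the only invariant set containing $b$ is $\mathbb R^N$. Then there is an integer $M\ge1$ such that a copy of every nonconstant $z$ is obtained from $b$ by at most $M$ moves with patterns in $[-M,M]$.*

*Proof.* We first find a product $G$ of pivots such that $N$ is isolated in $G^{-1}z$. If $z_1=z_2$, apply $S_r^{-1}$ for some $r$ with $z_r\ne z_1$; this separates neurons $1$ and $2$. Then use (10), up to sign, and note that $N$ is isolated in $f$.

Apply Lemma 3 at $x=S_N^{-(N-1)}G^{-1}z$. By the hypothesis, one fixed sequence of moves takes $b$ to a copy of a point of $U$. Copies of all points of $G(U')$ are then obtained with bounded length and bounded patterns. The set $G(U')$ is a neighborhood of $z$. Compactness of $\{z:\min z=0,\ \max z=1\}$ finishes the proof. ∎

**Proposition 2.** *For $N\ge5$, an invariant set $K$ containing a state with a valley is all of $\mathbb R^N$.*

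*Proof.* For $N=5$, combine Proposition 1 with Lemma 7. Let $N\ge6$ and use induction. Let $b'$ and $M$ be the state and the constant of Lemma 8 for the chain $1,\dots,N-1$.

By Lemma 5, $K$ contains a state $x$ with neuron $3$ strictly lowest. Neuron $N$ is strictly farthest from $3$ in the chain. For any $E>0$, suitable copies of $S_3^tx$ with third weight $0$ thus converge to $Ee_N$. Apply the pattern $-1$, whose unique winner is $3$, and pass to the limit. The result is a translate of $(b',\lambda_{N-3}(1+E))$. Hence

$$(b',D)\in K\quad\text{for all }D>1.$$

Let $z\in\mathbb R^{N-1}$ have minimum $0$ and maximum $1$. Apply the moves given by Lemma 8 to $(b',D)$, with $D\ge D_0=2^{M+3}M$. The first $N-1$ weights stay in $[-M,M]$. Each move reduces $w_N+M$ by at most a factor two, so $w_N$ stays above $3M$. Neuron $N$ therefore never competes for a pattern, and all the moves remain valid.

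The first $N-1$ weights end at $\alpha+\beta z$, with $\alpha\ge-M$. By (3), each move reduces their range by at most a factor four. Thus

$$\beta\ge\beta_0=4^{-M}(\lambda_2-\lambda_0).$$

The final value of $w_N$ is an increasing affine function of $D$, and is at most $D_0$ when $D=D_0$. It therefore takes every value in $[D_0,\infty)$.

It follows that $(z,E)\in K$ for all $E\ge(D_0+M)/\beta_0$, a bound independent of $z$. Since $K$ is closed and contains copies, it contains a neighborhood of $e_N$. Lemma 7 applies. ∎

*Proof of Theorem 2.* Replacing $w,z$ by $1-w,1-z$ if necessary, Lemmas 4, 5 and 2 give a run from $w$ to a regular state $x$ with neuron $3$ strictly lowest. One further step, with a pattern in $(0,1)$ near $x_3$, ensures $0<x_3<1$.

By Proposition 2, some sequence of moves takes $b$ to a copy of a point in the neighborhood $U$ that Lemma 3 provides at $S_N^{-(N-1)}z$. By Lemmas 2 and 3, every regular state near $b$ can then be taken by steps to a copy $\alpha+\beta z$. The patterns, and hence $\alpha$ and $\alpha+\beta$, lie in a fixed interval $[-C,C]$.

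Choose $\gamma>0$ so small that, with $v=x_3-\gamma$, the map $y\mapsto v+\gamma y$ takes $[-C,C]$ into $(0,1)$. Starting from $x$, present the pattern $x_3$ a total of $t$ times, and then present $v$. The unique winner is always $3$. The resulting state is $v+\gamma b^{(t)}$, where

$$b^{(t)}_s=\lambda_{|s-3|}\Bigl(1+\gamma^{-1}\lambda_{|s-3|}^{\,t}(x_s-x_3)\Bigr).$$

Since $|s-3|<N-1$, all these factors $\lambda_{|s-3|}$ are below one. Thus $b^{(t)}\to b$, and $b^{(t)}$ is regular for large $t$.

Transport the steps from $b^{(t)}$ to $\alpha+\beta z$ by the map $y\mapsto v+\gamma y$. They form a run with patterns in $(0,1)$, ending at a copy of $z$ of the required form. ∎
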